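# WELL-POSEDNESS AND EXACT CONDITIONING UNDER DATA AND LINEAR PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

For a minimization problem in a Banach space whose perturbations include the linear ones, Zolezzi's sufficient condition for well-conditioning is shown to be necessary, and his bound for the condition number to be exact. Under such perturbations we then consider smooth conic programs with an arbitrary smooth parameter and an error bound for the constraints. Neither convexity nor uniqueness of multipliers is assumed. If the variable or the constraint space is finite-dimensional, we characterize finiteness of the local condition number. For finitely many equalities and inequalities we obtain its exact value.

**Keywords:** condition number, modulus of well-posedness, second-order conditions, nonunique multipliers.

**AMS subject classification:** 49K40, 90C31

## 1 Introduction

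Well-posedness requires approximate solutions of nearby problems to converge to the solution of the given one. Well-conditioning requires a linear rate for the exact solutions. Zolezzi [1, th. 4.2] deduced well-conditioning, with a bound for the condition number, from a lower estimate of the modulus of well-posedness. He applied this to mathematical programming in [1, th. 6.1, 6.3].

Here we replace these sufficient conditions and bounds by characterizations and equalities. Besides the given data perturbations, we allow a small linear functional to be subtracted from the objective. Our sufficient conditions and upper bounds hold a fortiori without the linear terms. The converse statements need them (Example 3.1).

When linear terms are the only perturbations, quadratic growth is known to be necessary for a linear rate; see [2] for convex functions and [3] for nonconvex ones. For parametric programs, sufficient conditions were given by Robinson [4] and Levy [5]. Along a prescribed path of parameters, a weaker directional second-order condition suffices, and an auxiliary problem describes the motion of the solutions. This theory is due to Shapiro [6], Gauvin and Janin [7], Auslender and Cominetti [8] and others, see [9, ch. 4]. We borrow from it both the directional condition and the auxiliary problem, and from Ioffe [10] the use of composite functions.

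The characterizations known to us concern other properties or special classes. They include stationary points of nonlinear programs under canonical perturbations [11, 12], primal-dual pairs with a unique multiplier [13], the stronger property of full stability [14], and regularized least squares [15]. Exact constants are known for linear programs [16], and in finite dimensions they can be expressed by the graphical derivative of the solution map [17]. For nonconvex programs, however, computations with stationary points may overestimate the condition number by any factor (Example 3.3).

In Section 4 we prove the converse of Zolezzi's theorem for arbitrary data. In Section 5 we show, under a compactness assumption, that a uniform version of the directional conditions is necessary as well as sufficient. In Section 6 we compute the condition number when the multipliers form a polytope in a finite-dimensional space and obey an error bound. The number is then the worst rate along parabolas, whereas rays may underestimate it by any factor. Section 7 treats mathematical programming. To our knowledge, the necessity in Theorem 5.1 for general parameters and the formula of Theorem 6.1 are new even for nonlinear programs in $R^n$.

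## 2 Definitions and notations

Let $X,P$ be nonzero real Banach spaces. The reference point and the reference parameter are both $0$. Let $F(x,p)\in(-\infty,+\infty]$ be defined for $x\in X$ and $p$ near $0$. We assume that each $F(\cdot,p)$ is proper and that $F(\cdot,0)$ is lower semicontinuous at $0$. On $P\times X^*$ fix any norm with
$$\max\{\|p\|,\|v\|\}\le\|(p,v)\|\le\|p\|+\|v\|.$$
For $z=(p,v)$ put
$$F_z(x)=F(x,p)-\langle v,x\rangle,\qquad W(z)=\inf F_z,\qquad V(p)=W(p,0).$$

As in [1], the problem is *well-posed* if $W$ is finite near $0$, the origin is the only minimizer of $F_0$, and $x_n\to0$ whenever $z_n\to0$ and $F_{z_n}(x_n)-W(z_n)\to0$. A real function $\alpha(t,z)$, $t\ge0$, is *forcing* if $z_n\to0$ and $\limsup\alpha(t_n,z_n)\le0$ imply $t_n\to0$.

A point $x$ is an $\epsilon$-minimizer of $\varphi$ if $\varphi(x)\le\inf\varphi+\epsilon$. Put
$$\operatorname{rad}\varphi=\lim_{\epsilon\downarrow0}\ \sup\{\|x\|: x\text{ is an $\epsilon$-minimizer of }\varphi\},$$
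and $\operatorname{rad}\varphi=+\infty$ if $\inf\varphi$ is not finite. For a proper, coercive, lower semicontinuous function on $R^n$ this is the largest norm of a minimizer. The *condition number* is
$$\kappa=\kappa(F)=\limsup_{z\to0,\ z\ne0}\ \operatorname{rad}F_z/\|z\|.$$
An *accurate selection* is a map $x(z)$, defined for small $z\neq0$, with $F_z(x(z))\le W(z)+o(\|z\|^2)$. In [1] minimizers are assumed to exist, and the condition number is defined through their selections. By Theorem 4.1(i) that number equals $\kappa$.

Let $F^R$ equal $F$ for $\|x\|\le R$ and $+\infty$ elsewhere. If $\kappa(F^R)<\infty$ and $0<R'<R$, then for small $z\neq0$ the functions $F^R_z$ and $F^{R'}_z$ have the same infimum and the same radius. The *local condition number* is $\kappa_{\rm loc}=\inf_{R>0}\kappa(F^R)$; it equals every finite $\kappa(F^R)$. For well-posed problems $\kappa_{\rm loc}=\kappa$.

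We call $F$ *composite* if, near $(0,0)$,
$$F=\theta\circ G,\qquad G(x,p)=Ax+Bp+q(x,p)+o(\|x\|^2+\|p\|^2).\tag{1}$$
Here $G$ takes values in a Banach space $Y$, the operators $A,B$ are linear and bounded, and $q$ is a continuous homogeneous quadratic map. Moreover
$$\theta(y)=\max\{\langle\lambda,y\rangle:\lambda\in\Lambda_0\},$$
with $\Lambda_0\subset Y^*$ nonempty, convex and weak\* compact. The set of *multipliers* is $\Lambda=\{\lambda\in\Lambda_0:A^*\lambda=0\}$.

We shall repeatedly exchange an infimum with a maximum over a convex weak\* compact set, by the minimax theorem [18]. For instance,
$$\tau(y):=\sup_{\lambda\in\Lambda}\langle\lambda,y\rangle=\inf_{h\in X}\theta(Ah+y).$$
Thus $\sigma(d)=\tau(Bd)$ is the value of the linearized problem in the direction $d\in P$. When $\Lambda\ne\emptyset$ put
$$S(d)=\{h:\theta(Ah+Bd)=\sigma(d)\},\qquad \Lambda(d)=\{\lambda\in\Lambda:\langle\lambda,Bd\rangle=\sigma(d)\}.$$

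Our first-order condition is that, for some $a>0$,
$$\Lambda\ne\emptyset\quad\text{and}\quad\inf\{\theta(Ah+Bd):\|h\|\le a\|d\|\}=\sigma(d)\ \text{ for all }d\in P.\tag{2}$$
By the minimax theorem, the second part of (2) is equivalent to
$$\operatorname{dist}(B^*\lambda,B^*\Lambda)\le a\|A^*\lambda\|,\qquad\lambda\in\Lambda_0 .$$
The second-order quantities are
$$\Gamma(d,h)=\max_{\lambda\in\Lambda(d)}\langle\lambda,q(h,0)\rangle,$$
$$\gamma=\lim_{\eta\downarrow0}\ \inf\{\Gamma(d,h):d\in P,\ \|h\|=1,\ \theta(Ah)\le\eta\},$$
with $\inf\emptyset=+\infty$. If $\dim X<\infty$ one may simply take $\eta=0$.

We also use Hoffman's lemma [19]: the distance to the nonempty solution set of a fixed finite system of continuous linear inequalities is at most a constant times the largest violation. It holds in Banach spaces, by passing to the quotient by the common kernel. The letter $C$ denotes various constants.

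## 3 Examples

In these examples $X$ and $P$ are Euclidean and $\|(p,v)\|=\|p\|+\|v\|$. The first shows that positivity of $\Gamma$ in every single direction is not enough.

**Example 3.1** Let $X=R$, $P=R^2$ and
$$F(x,p)=\max\{x^2+\|(p_1-x^2,p_2)\|,\ p_1+x^2\}.$$
This is composite, with $G=(p_1,p_2,x^2)$ and $\Lambda_0$ the convex hull of $(1,0,1)$ and the points $(u_1,u_2,1-u_1)$, $\|u\|\le1$. Since $A=0$, (2) holds. For unit $d\ne(1,0)$ we have $\Gamma(d,\pm1)=1-d_1>0$, while $\Gamma(d,\pm1)=1$ for $d=(1,0)$. Hence $\gamma=0$, and $\kappa_{\rm loc}=\infty$ by Theorem 5.1. Yet $0$ is the only minimizer of each $F(\cdot,p)$, so the linear terms matter.

The second example compares $\kappa$ with the rates along paths.

**Example 3.2** Let $X=P=R^2$, $N\ge1$ and
$$\varphi_\pm=\tfrac12\|x\|^2+\tfrac12[Nx_1\pm(x_2+Np_1)]^2,\qquad F=\max\{\varphi_++5N^2p_1^2,\ \varphi_-+\ell(p)\},$$
where $\ell(p)=p_2$ or $\ell(p)=\|p\|-p_1$. In both cases $F$ is composite with $A=0$. The set $\Lambda$ is a polytope only in the first case.

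By strong convexity $F_z$ has a unique minimizer $m(z)$, and $\|m(p,v)-m(p,0)\|\le\|v\|$. Comparison with $x=0$ gives $\|m(p,0)\|\le N|p_1|$.

If $\ell(p)=5N^2p_1^2$, then $m(p,0)=(0,-Np_1/2)$, because this point minimizes $\varphi_++\varphi_-$ and $\varphi_+=\varphi_-$ there. On this curve $\|p\|/p_1\to1$ as $p_1\downarrow0$. Therefore
$$N/2\le\kappa\le N.$$

The minimizers of $\varphi_+$ and $\varphi_-$ have norm $N\sqrt{N^2+1}\,|p_1|/(N^2+2)\le|p_1|$. At these points $|\varphi_+-\varphi_-|\le4N^2p_1^2$. So one of them is $m(p,0)$, and $\|m(z)\|\le\|z\|$, unless
$$N^2p_1^2<\ell(p)<9N^2p_1^2.\tag{3}$$

If $\ell(p)=p_2$, every ray avoids (3) near $0$. Thus the rate along every ray is at most $1$.

If $\ell(p)=\|p\|-p_1$, the rate is at most $1$ even along every parabola $z=(td+t^2e,tw)$ with $(d,w)\ne0$. Indeed, if $\ell(d)>0$ then $\ell(p)$ is of order $t$. If $\ell(d)=0$ and $d\ne0$, then $d_1>0$ and $\ell(p)=O(t^3)$. If $d=0$, then $m(p,0)=O(t^2)$.

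The last example separates minimizers from stationary points.

**Example 3.3** For $N\ge1$ and $p\in R$, minimize
$$\tfrac12x_1^2+\tfrac12N^2x_2^2+3Nx_1x_2-p(Nx_1+2N^2x_2)-\langle v,x\rangle,\qquad x\ge0 .$$
The Hessian is indefinite, so the minimizers lie on the axes. Put $s_1=(Np+v_1)_+$ and $s_2=(2Np+v_2/N)_+$. The candidates are $(s_1,0)$ and $(0,s_2/N)$, with values $-s_1^2/2$ and $-s_2^2/2$. The second has norm at most $2\|z\|$. If the first is optimal and nonzero, then $Np\le2\|v\|$, so $s_1\le3\|v\|$. Hence $\kappa\le3$. But for $v=0$ and $p>0$ the point $(Np,0)$ is stationary, and even a strict local minimizer.

## 4 A characterization by the modulus of well-posedness

The following lemma uses a linear perturbation to test the size of an approximate minimizer. The same device appears, without a parameter, in [3, lemma 2.4].

**Lemma 4.1** *Let $\varphi$ be proper, $j\in X^*$, $\|j\|=1$ and $s>0$. If $x$ is an $\epsilon$-minimizer of $\varphi$ and $y$ is a $\delta$-minimizer of $\varphi-sj$, then*
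$$\langle j,x\rangle\le\|y\|+(\epsilon+\delta)/s.$$
*In particular $\langle j,x\rangle\le\operatorname{rad}(\varphi-sj)+\epsilon/s$.*

Proof. Add the inequalities $\varphi(x)\le\varphi(y)+\epsilon$ and $\varphi(y)-s\langle j,y\rangle\le\varphi(x)-s\langle j,x\rangle+\delta$. □

We say that $j$ *norms* $x$ if $\|j\|=1$ and $\langle j,x\rangle=\|x\|$. Write $\psi(t)=\min\{t,t^2\}$.

**Theorem 4.1** (i) *Every accurate selection satisfies $\limsup_{z\to0}\|x(z)\|/\|z\|=\kappa$.*

(ii) *The following are equivalent.*

(a) *$\kappa<\infty$.*

(b) *There are $Q,r>0$ such that, for small $p$, $V(p)$ is finite and*
$$F(x,p)\ge V(p)+Q\psi(\|x\|)-r\|p\|^2,\qquad x\in X.$$

(c) *There are $K>0$ and a forcing function $\alpha$, nondecreasing in $t$, such that for small $z$, $W(z)$ is finite and*
$$F_z(x)\ge W(z)+\alpha(\|x\|,z)\ \text{ for all }x,\qquad \sup\{t\ge0:\alpha(t,z)\le0\}\le K\|z\|.$$

(iii) *If these conditions hold, the problem is well-posed and $\kappa$ is the infimum of the constants $K$ in* (c). *Moreover, for each $c>\kappa$ we have, near $(0,0)$,*
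$$F(x,p)\ge V(p)+(\|x\|-c\|p\|)_+^2/(2c).\tag{4}$$

Proof. (i) Let $x(\cdot),y(\cdot)$ be accurate selections and $0<\eta<1$. Given $z$, let $j$ norm $x(z)$ and put $z'=z+(0,\eta\|z\|j)$. Then $0<\|z'\|\le(1+\eta)\|z\|$. Lemma 4.1 gives
$$\|x(z)\|\le\|y(z')\|+o(\|z\|).$$
Letting $z\to0$ and then $\eta\to0$, we see that the upper limit for $x(\cdot)$ is at most that for $y(\cdot)$. By symmetry they agree.

For small $z\ne0$ we can choose a $\|z\|^3$-minimizer of $F_z$ whose norm is within $\|z\|^2$ of $\operatorname{rad}F_z$, or is at least $1$ if the radius is infinite. So the common value is $\kappa$.

(a)⇒(b). Fix $c>\kappa$ and $\delta>0$ with $\operatorname{rad}F_z\le c\|z\|$ for $0<\|z\|\le2\delta$. Let $\|p\|\le\delta$. Since $2V(p)\ge W(p,v)+W(p,-v)$, the value $V(p)$ is finite.

Let $j$ norm a given $x$, and let $0\le s'<s\le\delta$. Evaluating $F_{(p,s'j)}$ along a minimizing sequence of $F_{(p,sj)}$ gives
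$$W(p,s'j)\le W(p,sj)+(s-s')\,c\,(\|p\|+s).$$
Summing over finer and finer partitions of $[0,s]$ we obtain $V(p)\le W(p,sj)+cs\|p\|+cs^2/2$. Since $F(x,p)\ge W(p,sj)+s\|x\|$,
$$F(x,p)-V(p)\ge s(\|x\|-c\|p\|)-cs^2/2,\qquad0\le s\le\delta.\tag{5}$$
For $\|x\|\le c\delta$, the choice $s=(\|x\|-c\|p\|)_+/c$ proves (4).

The right side of (5) is at least $s\|x\|-cs^2-c\|p\|^2/2$. Taking $s=b\min\{\|x\|,1\}$ with $b=\min\{\delta,1/(2c)\}$, we get (b) with $Q=b/2$ and $r=c/2$.

(b)⇒(c). For small $p$, (b) gives $\operatorname{rad}F(\cdot,p)\le\sqrt{r/Q}\,\|p\|$. Hence $W(z)\le V(p)+\sqrt{r/Q}\,\|p\|\|v\|$. If $\|v\|\le Q/2$, then $\|v\|t\le Q\psi(t)/2+\|v\|^2/(2Q)$ for all $t\ge0$. Therefore $W(z)$ is finite and
$$F_z(x)-W(z)\ge\alpha_0(\|x\|,z),\qquad\alpha_0(t,z)=Q\psi(t)/2-C\|z\|^2.$$
The function $\alpha_0$ has the properties required in (c).

(c)⇒(a). If $t>K\|z\|$ and $0<\epsilon<\alpha(t,z)$, every $\epsilon$-minimizer of $F_z$ has norm less than $t$. Thus $\kappa\le K$.

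(iii) Since $\alpha_0$ is forcing, $z_n\to0$ and $F_{z_n}(x_n)-W(z_n)\to0$ imply $x_n\to0$. By lower semicontinuity $0$ minimizes $F_0$, and it is the only minimizer. Finally, consider the modulus
$$\beta(t,z)=\min\Big\{1,\ \inf_{\|x\|\ge t}F_z(x)-W(z)\Big\}.$$
It is nondecreasing in $t$, and it is forcing because $\beta\ge\min\{1,\alpha_0\}$. Also $\sup\{t:\beta(t,z)\le0\}=\operatorname{rad}F_z$. So (c) holds with $\alpha=\beta$ and any $K>\kappa$. □

**Remark 4.1** Apart from monotonicity, (c) is the hypothesis of [1, th. 4.2]. If minimizers exist for small $z$, as assumed there, monotonicity may be dropped: they satisfy $\|m(z)\|\le K\|z\|$, and (i) applies. Thus that hypothesis is necessary and the resulting bound is exact. Moreover, one selection of minimizers with a linear rate already implies well-posedness. So the forcing assumption in [1, th. 4.3] is superfluous in our setting.

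We shall use (i) also for sequences. If $0\ne z_n\to0$ and $x_n$ is an $o(\|z_n\|^2)$-minimizer of $F_{z_n}$, then
$$\limsup\|x_n\|/\|z_n\|\le\kappa.\tag{6}$$
Indeed, if $\kappa<\infty$, any subsequence with distinct $z_n$ extends to an accurate selection.

## 5 A characterization by multipliers

In this section $F$ is composite, and $V$ is the value function of $F^R$ for a small $R$. By (1),
$$|F(x,p)-\theta(Ax+Bp)|\le C(\|x\|^2+\|p\|^2)\quad\text{near }(0,0).\tag{7}$$
For necessity we assume that
$$\{q(h,0):\|h\|\le1\}\ \text{ is relatively compact in }Y.\tag{8}$$
This is automatic if $X$ or $Y$ is finite-dimensional.

**Theorem 5.1** *If* (2) *holds and $\gamma>0$, then $\kappa_{\rm loc}<\infty$. Conversely, assume* (8) *and $\kappa_{\rm loc}<\infty$. Then for every $c>\kappa_{\rm loc}$, condition* (2) *holds with $a=c$, and $\gamma\ge1/(2c)$. In this case $\gamma$ is the supremum of those $Q>0$ for which, with some $r$,*
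$$F(x,p)\ge V(p)+Q\|x\|^2-r\|p\|^2\quad\text{near }(0,0).\tag{9}$$

Proof. Assume (2) and let $0<Q<Q'<\gamma$. We claim that, for some $r$,
$$F(x,p)\ge\sigma(p)+Q\|x\|^2-r\|p\|^2\quad\text{near }(0,0).\tag{10}$$
Choose $\eta>0$ such that $\Gamma(p,x)\ge Q'\|x\|^2$ for all $p$ whenever $\theta(Ax)\le\eta\|x\|$. For such $x$,
$$F(x,p)\ge\max_{\lambda\in\Lambda(p)}\langle\lambda,G(x,p)\rangle\ge\sigma(p)+Q'\|x\|^2-C\|x\|\|p\|-C\|p\|^2-o(\|x\|^2+\|p\|^2).$$
Young's inequality gives (10).

If instead $\theta(Ax)>\eta\|x\|$, then for a constant $C_1$,
$$\theta(Ax+Bp)-\sigma(p)\ge\max\{0,\ \eta\|x\|-C_1\|p\|\}.$$
Either the right side is at least $\eta\|x\|/2$, or $\|x\|\le2C_1\|p\|/\eta$. In both cases (7) gives (10) for small $x$ and large $r$. The claim follows.

By (2) and (7), $V(p)\le\sigma(p)+C\|p\|^2$. Hence (9) holds for every $Q<\gamma$. For small $R$ the function $F^R$ then satisfies (b) of Theorem 4.1, so $\kappa_{\rm loc}<\infty$.

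Conversely, let $\kappa(F^R)<c$ and $d\ne0$. For small $t>0$,
$$V(td)=\inf\{F(th,td):\|h\|\le c\|d\|\}.\tag{11}$$
By (7), $V(td)/t$ tends to the finite number $\inf\{\theta(Ah+Bd):\|h\|\le c\|d\|\}$. For each fixed $h\in X$ we have $V(td)\le F(th,td)$ for small $t$, so this number is at most $\theta(Ah+Bd)$. It therefore equals $\sigma(d)$. In particular $\Lambda\ne\emptyset$, and (2) holds with $a=c$.

Since $\operatorname{rad}F^R(\cdot,p)\le c\|p\|$ for small $p$, (7) also gives $V(p)\ge\sigma(p)-C\|p\|^2$. So (9) implies (10), with a larger $r$. By (4), inequality (9) holds for every $Q<1/(2c)$. It remains to show that (10) implies $\gamma\ge Q$.

We may suppose $\gamma<\infty$. Choose $d_k\in P$ and unit vectors $h_k$ with $\theta(Ah_k)\to0$ and $\Gamma(d_k,h_k)\to\gamma$. By (8) we may assume $q(h_k,0)\to y$.

Fix $d\in P$, $\bar\lambda\in\Lambda(d)$, $\xi\in X$ and $e\in P$. Apply (10) at $x=th_k+t^2\xi$, $p=t^2e$. Since $\theta$ is sublinear and $\sigma(e)\ge\langle\bar\lambda,Be\rangle$,
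$$t\,\theta(Ah_k)+t^2\theta(A\xi+Be+q(h_k,0))\ge t^2\langle\bar\lambda,Be\rangle+Qt^2-o(t^2),$$
uniformly in $k$. Let $k\to\infty$, divide by $t^2$, and let $t\downarrow0$. We get
$$\theta(A\xi+Be+y)-\langle\bar\lambda,Be\rangle\ge Q\qquad\text{for all }\xi,e .$$
By the minimax theorem there is $\lambda\in\Lambda_0$ with
$$A^*\lambda=0,\qquad B^*\lambda=B^*\bar\lambda,\qquad\langle\lambda,y\rangle\ge Q.$$
This $\lambda$ belongs to $\Lambda(d)$. As $d$ was arbitrary, we may take $d=d_k$ and obtain
$$\Gamma(d_k,h_k)\ge Q-C\|q(h_k,0)-y\|.$$
Hence $\gamma\ge Q$. □

Rays do not determine the condition number (Example 3.2). In finite dimensions they do decide whether it is finite.

**Proposition 5.1** *Let $\dim X<\infty$. Then $\kappa_{\rm loc}<\infty$ iff there are $R,c>0$ such that*
$$\limsup_{t\downarrow0}\ \operatorname{rad}F^R_{tz}/t<c\|z\|\qquad\text{for every }z\ne0.$$

Proof. Necessity is clear. Conversely, the assumption gives (11), hence (2). It also gives $V(td)\ge t\sigma(d)-Ct^2\|d\|^2$ for each $d\ne0$ and small $t$, with $C$ independent of $d$.

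Let $\|h\|=1$, $\theta(Ah)=0$ and $d\ne0$. By (2) and compactness there is $h_0\in S(d)$. Put $u=Ah_0+Bd$, $k=h+h_0$ and $x_t=tk+t^2\xi$, where $\xi\in X$. By sublinearity,
$$F(x_t,td)\le t\sigma(d)+t^2\theta'(u;A\xi+q(k,d))+o(t^2).$$
Let $j$ norm $k$ and let $s>0$. By Lemma 4.1, for small $t$,
$$F(x_t,td)-V(td)\ge ts\,[\langle j,x_t\rangle-ct(\|d\|+s)].$$
Divide by $t^2$, let $t\downarrow0$ and take the infimum over $\xi$. Since $\partial\theta(u)\cap\ker A^*=\Lambda(d)$, the minimax theorem yields
$$\max_{\lambda\in\Lambda(d)}\langle\lambda,q(k,d)\rangle+C\|d\|^2\ge s\,[\|k\|-c(\|d\|+s)].$$
Replace $(d,h_0)$ by $(\epsilon d,\epsilon h_0)$, let $\epsilon\downarrow0$, and take $s=1/(2c)$. This gives $\Gamma(d,h)\ge1/(4c)$. The same holds for $d=0$, because $\Lambda(0)=\Lambda$. So $\gamma>0$, and Theorem 5.1 applies. □

## 6 The value of the condition number

Let $F$ be composite. In this section we assume that, for some $a>0$,
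$$\dim Y<\infty,\quad\Lambda\text{ is a nonempty polytope},\quad\operatorname{dist}(\lambda,\Lambda)\le a\|A^*\lambda\|\ \text{ on }\Lambda_0 .\tag{12}$$
This implies (2). By Hoffman's lemma, (12) holds whenever $\dim Y<\infty$, $\Lambda_0$ is a polytope and $\Lambda\neq\emptyset$. In general $\Lambda_0$ need not be a polytope.

For $d,e\in P$ define
$$J_{d,e}(h)=\max_{\lambda\in\Lambda(d)}\langle\lambda,q(h,d)+Be\rangle\quad\text{if }h\in S(d),$$
and $J_{d,e}(h)=+\infty$ otherwise. This is the auxiliary problem of the parabola $p=td+t^2e$, compare [9, ch. 4].

**Theorem 6.1** *If* (12) *holds and $\gamma>0$, then*
$$\kappa_{\rm loc}=\sup\{\operatorname{rad}(J_{d,e}-w):\ \|(d,w)\|=1,\ e\in P\}.\tag{13}$$
*If* (12) *holds and $\gamma\le0$, then $\kappa_{\rm loc}=\infty$.*

The proof rests on two lemmas.

**Lemma 6.1** *Assume* (12). *For each $y\in Y$ there is $\xi$ with $\|\xi\|\le C\|y\|$ and $\theta(y+A\xi)=\tau(y)$. If $y_n$ is bounded and $\theta(y_n)-\tau(y_n)\to0$, there are $\xi_n\to0$ with $\theta(y_n+A\xi_n)=\tau(y_n)$.*

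Proof. Always $\theta(y+A\xi)\ge\tau(y)$. By the minimax theorem and (12),
$$\inf_{\|\xi\|\le a\|y\|}\theta(y+A\xi)=\max_{\lambda\in\Lambda_0}\big[\langle\lambda,y\rangle-a\|y\|\|A^*\lambda\|\big]\le\tau(y).$$
The space $AX$ is finite-dimensional. So the images of a minimizing sequence have a limit point in $AX$, and $A$ has a bounded right inverse on $AX$. This proves the first claim.

For the second, we must show that the infimum of the norms of the admissible $\xi_n$ tends to $0$. Arguing by subsequences, we may assume $y_n\to y$. Then $\theta(y)=\tau(y)$.

Since $\tau$ is a maximum of finitely many linear functions, there is $\delta>0$ such that $\tau$ is affine on each segment $[y,y+u]$ with $\|u\|\le\delta$. Write $y_n=y+s_nu_n$ with $\|u_n\|\le\delta$ and $0\le s_n\to0$. The first claim gives bounded $\zeta_n$ with $\theta(y+u_n+A\zeta_n)=\tau(y+u_n)$. By convexity, for large $n$,
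$$\theta(y_n+s_nA\zeta_n)\le(1-s_n)\tau(y)+s_n\tau(y+u_n)=\tau(y_n).$$
Take $\xi_n=s_n\zeta_n$. □

Let $\lambda_1,\dots,\lambda_k$ be the vertices of $\Lambda$, and put $\Delta_i(d)=\sigma(d)-\langle\lambda_i,Bd\rangle\ge0$. Consider $0<t_n\to0$ and bounded sequences $d_n,e_n\in P$, $w_n\in X^*$ such that
$$\text{for each }i,\ \text{ either }\Delta_i(d_n)=0\text{ for all }n,\ \text{ or }\Delta_i(d_n)/t_n\to\infty.\tag{14}$$
Constant sequences $d_n$ satisfy (14).

Suppose $\gamma>0$. Fix $R$ so small that $\kappa(F^R)=\kappa_{\rm loc}$ and that (10) holds, with some $Q>0$, for $\|x\|\le R$ and small $p$. Put
$$E_n(h)=\big[F^R(t_nh,\ t_nd_n+t_n^2e_n)-t_n\sigma(d_n)\big]/t_n^2,\qquad J_n=J_{d_n,e_n}.$$
We call $h_n$ *asymptotically minimizing* for a sequence $\varphi_n$ if $\varphi_n(h_n)-\inf\varphi_n\to0$.

**Lemma 6.2** *Assume* (12), (14) *and $\gamma>0$. For large $n$ the infima of $E_n-w_n$ and $J_n-w_n$ are bounded. Every asymptotically minimizing sequence for one of these two sequences of functions is bounded, and differs by $o(1)$ from an asymptotically minimizing sequence for the other.*

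Proof. Put $y_n(h)=q(h,d_n)+Be_n$ and
$$u_n(h)=Ah+Bd_n+t_ny_n(h),\qquad M_n(h)=\max_{\lambda\in\Lambda(d_n)}\langle\lambda,y_n(h)\rangle .$$
On each bounded set the maps $y_n$ and $M_n$ are equi-Lipschitz and uniformly bounded. By (1) and (14), uniformly on bounded sets and for large $n$,
$$E_n(h)=\frac{\theta(u_n(h))-\sigma(d_n)}{t_n}+o(1),\qquad\tau(u_n(h))=\sigma(d_n)+t_nM_n(h).\tag{15}$$

Let $h_n$ be bounded, with $E_n(h_n)$ bounded above. Then $\theta(Ah_n+Bd_n)\le\sigma(d_n)+O(t_n)$. Lemma 6.1 gives $h_n'\in S(d_n)$ with $h_n'-h_n\to0$. Since $\theta\ge\tau$, (15) yields
$$J_n(h_n')=M_n(h_n)+o(1)\le E_n(h_n)+o(1).\tag{16}$$

Next let $h_n\in S(d_n)$ be bounded. Then $\theta(u_n(h_n))-\tau(u_n(h_n))=O(t_n)$. Lemma 6.1 gives $\xi_n\to0$ with $\theta(u_n(h_n)+A\xi_n)=\tau(u_n(h_n))$. For $h_n'=h_n+\xi_n$ we have $u_n(h_n')=u_n(h_n)+A\xi_n+o(t_n)$. Hence, by (15),
$$E_n(h_n')=J_n(h_n)+o(1).\tag{17}$$

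By (10), for large $n$ and all $h$,
$$E_n(h)\ge Q\|h\|^2-r\|d_n+t_ne_n\|^2-C\|e_n\|,$$
where $C$ is a Lipschitz constant of $\sigma$. Applying this and (17) to constant sequences, we get
$$J_{d,e}(h)\ge Q\|h\|^2-r\|d\|^2-C\|e\|\qquad\text{for all }d,e,h.\tag{18}$$
So both sequences of functions are uniformly coercive.

By Lemma 6.1 there is a bounded sequence $h_n\in S(d_n)$. Together with (17), this shows that both sequences of infima are bounded. Hence asymptotically minimizing sequences are bounded. Applying (16) and (17) to them gives
$$\inf(E_n-w_n)-\inf(J_n-w_n)\to0 .$$
Therefore, in both cases, $h_n'$ is the required sequence. □

Proof of Theorem 6.1. The last statement follows from Theorem 5.1. Let $\gamma>0$, and denote the supremum in (13) by $\kappa^*$.

Fix $\|(d,w)\|=1$ and $e$, and take any $t_n\downarrow0$. Choose a minimizing sequence $h_n$ of $J_{d,e}-w$ with $\|h_n\|\to\operatorname{rad}(J_{d,e}-w)$. Put $z_n=(t_nd+t_n^2e,t_nw)$, so that $\|z_n\|/t_n\to1$. By Lemma 6.2 there are $h_n'=h_n+o(1)$ such that $t_nh_n'$ is an $o(t_n^2)$-minimizer of $F^R_{z_n}$. Now (6) gives $\kappa^*\le\kappa_{\rm loc}$.

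For the opposite inequality choose $0\ne z_n\to0$ and $o(t_n^2)$-minimizers $t_nh_n$ of $F^R_{z_n}$, where $t_n=\|z_n\|$, such that $\|h_n\|\to\kappa_{\rm loc}$. Write $z_n=t_n(d_n',w_n)$.

Passing to a subsequence, each $\Delta_i(d_n')/t_n$ is either bounded or tends to infinity. Let $I$ be the set of indices of the first kind. The cone
$$\{d:\Delta_i(d)=0\text{ for }i\in I\}=\{d:\langle\lambda_l-\lambda_i,Bd\rangle\le0\text{ for }i\in I,\ 1\le l\le k\}$$
is defined by finitely many inequalities, which $d_n'$ violates by $O(t_n)$. By Hoffman's lemma $d_n'=d_n+t_ne_n$, with $d_n$ in this cone and $e_n$ bounded. The functions $\Delta_i$ are Lipschitz, so (14) holds. By Lemma 6.2 there are $\epsilon_n$-minimizers $h_n'=h_n+o(1)$ of $J_n-w_n$, with $\epsilon_n\to0$.

Since $J_{td,t^2e}(th)=t^2J_{d,e}(h)$ for $t>0$, we have
$$\operatorname{rad}(J_{d,e}-w)\le\kappa^*\|(d,w)\|\qquad\text{whenever }(d,w)\ne0.$$
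Let $j_n$ norm $h_n'$ and let $0<s<1$. Since $\|(d_n,w_n)\|\to1$, Lemma 4.1 gives, for large $n$,
$$\|h_n'\|\le\operatorname{rad}(J_n-w_n-sj_n)+\epsilon_n/s\le\kappa^*(1+s)+o(1).$$
Letting $n\to\infty$ and then $s\downarrow0$, we obtain $\kappa_{\rm loc}\le\kappa^*$. □

**Remark 6.1** Neither the variable $e$ nor the polytope assumption can be dropped. In Example 3.2 we have $A=0$, so $J_{d,e}$ is the pointwise limit of the rescaled functions $[F(th,td+t^2e)-t\sigma(d)]/t^2$. These are strongly convex with a common constant, so after subtracting $w$ their minimizers converge. For $\ell(p)=p_2$, the supremum in (13) restricted to $e=0$ is therefore at most $1$. For $\ell(p)=\|p\|-p_1$ the whole supremum is at most $1$. In both cases $\kappa_{\rm loc}\ge N/2$.

Under a convexity assumption we also obtain the exact number without linear terms.

**Proposition 6.1** *Assume* (12), *and let $\nu>0$ satisfy $\langle\lambda,q(h,0)\rangle\ge\nu\|h\|^2$ for all $\lambda\in\Lambda$ and $h\in X$. Then $J_{d,e}$ has a unique minimizer $h(d,e)$, and for small $R$*
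$$\limsup_{p\to0}\ \operatorname{rad}F^R(\cdot,p)/\|p\|=\sup\{\|h(d,e)\|:\|d\|=1,\ e\in P\}.$$

Proof. We have $\gamma\ge\nu$. Each $J_{d,e}$ is proper, lower semicontinuous, bounded below and strongly convex. Hence $h(d,e)$ exists, and
$$J_{d,e}(h)\ge\min J_{d,e}+\nu\|h-h(d,e)\|^2 .$$
Repeat the proof of Theorem 6.1 with $w=w_n=0$. In the first half, take a $t_n^3$-minimizer of $F^R_{z_n}$ with norm at most $\operatorname{rad}F^R_{z_n}+t_n^2$. By Lemma 6.2 and the last inequality it equals $t_nh(d,e)+o(t_n)$. In the second half, the same inequality gives $h_n'-h(d_n,e_n)\to0$, which replaces the use of Lemma 4.1. □

## 7 Application to mathematical programming

Consider the problem
$$\text{minimize }f(x,p)\quad\text{subject to}\quad g(x,p)\in K.\tag{19}$$
Here $K$ is a closed convex cone in a Banach space $Y_1$, the maps $f,g$ are $C^2$, $f(0,0)=0$ and $g(0,0)=0$. Nonlinear, second-order cone and semidefinite programs take this form near any feasible point, by the standard reduction [9, sec. 3.4.4].

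Let $\Omega(p)$ be the feasible set. Let $F(x,p)=f(x,p)$ on $\Omega(p)$, and $F(x,p)=+\infty$ elsewhere. We assume the error bound
$$\operatorname{dist}(x,\Omega(p))\le b\operatorname{dist}(g(x,p),K)\quad\text{near }(0,0).\tag{20}$$
It holds, in particular, under Robinson's condition $D_xg(0,0)X-K=Y_1$, see [20] and [9, th. 2.87].

Let $H$ be a common Lipschitz constant of the functions $f(\cdot,p)$ near $0$, for small $p$, and fix $M>bH$. The penalty function
$$\Phi(x,p)=f(x,p)+M\operatorname{dist}(g(x,p),K)$$
is composite, with $G=(f,g)$ and $\Lambda_0=\{1\}\times\{\mu\in K^\circ:\|\mu\|\le M\}$, where $K^\circ$ is the polar cone. From now on $\Lambda$, $\gamma$, $J_{d,e}$ and condition (2) refer to $\Phi$. We identify $\Lambda$ with the set of Lagrange multipliers of (19) of norm at most $M$.

**Theorem 7.1** *Assume* (20). *Then $F$ and $\Phi$ have the same local condition number. Consequently:*

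(i) *If* (2) *holds and $\gamma>0$, then $\kappa_{\rm loc}<\infty$. The converse is true if $X$ or $Y_1$ is finite-dimensional, or if $g$ is affine in $x$.*

(ii) *Let $K$ be a polyhedral cone in $Y_1=R^m$, with the maximum norm. Then $\kappa_{\rm loc}<\infty$ iff $\Lambda\ne\emptyset$ and $\gamma>0$. In this case $\kappa_{\rm loc}$ is given by* (13).

Proof. Choose $b'>b$ with $b'H<M$. For small $x$ and $z=(p,v)$, (20) gives $x'\in\Omega(p)$ with $\|x-x'\|\le b'\operatorname{dist}(g(x,p),K)$. Since $b'(H+\|v\|)\le M$,
$$\Phi_z(x')=F_z(x')\le\Phi_z(x),\qquad\|x'\|\le C(\|x\|+\|p\|).\tag{21}$$
Also $\Phi\le F$.

Suppose $\kappa(\Phi^R)<\infty$, and let $x(z)=O(\|z\|)$ be an accurate selection for $\Phi^R$. By (21), $x'(z)$ is an accurate selection for both $\Phi^R$ and $F^R$.

Suppose instead $\kappa(F^R)<\infty$. For $R'<R$ small enough and small $z$, (21) gives
$$\inf\Phi^{R'}_z\ge\inf F^R_z=\inf F^{R'}_z .$$
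So an accurate selection for $F^{R'}$ is also one for $\Phi^{R'}$.

In both cases the two condition numbers agree, by Theorem 4.1(i). Statement (i) now follows from Theorem 5.1, since each of the listed assumptions implies (8). In (ii) the set $\Lambda_0$ is a polytope, so Theorems 5.1 and 6.1 apply. □

**Remark 7.1** Under Robinson's condition the Lagrange multipliers form a bounded set [9, th. 3.9]. Suppose it is nonempty, and take $M$ larger than the supremum of their norms. Then $\Lambda$ is the whole multiplier set, and
$$\langle\lambda,q(h,d)\rangle=\tfrac12D^2(f+\langle\mu,g\rangle)(0,0)[(h,d),(h,d)],\qquad\lambda=(1,\mu).$$
Moreover $S(d)$ and $\Lambda(d)$ are the primal and dual solution sets of the linearized program
$$\text{minimize }Df(0,0)(h,d)\quad\text{subject to}\quad Dg(0,0)(h,d)\in K.$$
Indeed, by conic duality under Robinson's condition its value is $\sigma(d)$, and for $\mu\in\Lambda(d)$
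$$\theta(Ah+Bd)-\sigma(d)\ge(M-\|\mu\|)\operatorname{dist}(Dg(0,0)(h,d),K).$$

We end with the model of [1, remark 6.3], namely
$$\text{minimize }f(x)\quad\text{subject to}\quad g_i(x)\le p_i,\quad i=1,\dots,m,\qquad x\in R^n,\tag{22}$$
with $C^2$ data vanishing at $0$. No constraint qualification is assumed in advance. Put $H_\mu(h)=\frac12D^2(f+\sum\mu_ig_i)(0)[h,h]$. Call $h$ *critical* if $Df(0)h\le0$ and $Dg_i(0)h\le0$ for all $i$.

The qualitative part of the next result parallels known results for stationary points [4, 11]. Its point is the exact constant.

**Corollary 7.1** *Problem* (22) *has $\kappa_{\rm loc}<\infty$ iff the Mangasarian-Fromovitz condition holds at $0$, multipliers exist, and $H_\mu(h)>0$ for every multiplier $\mu$ and every critical $h\ne0$. In this case $\kappa_{\rm loc}$ is the supremum of $\|h\|$ over all $(d,w,h)$ such that $\|(d,w)\|=1$, $h\in S(d)$ and*
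$$\max_{\mu\in\Lambda(d)}[H_\mu(k)-H_\mu(h)]\ge\langle w,k-h\rangle\qquad\text{for all }k\in S(d).\tag{23}$$

Proof. If $\kappa_{\rm loc}<\infty$, there are feasible points $x_t=O(t)$ for $p=-t(1,\dots,1)$. Then $Dg_i(0)x_t\le-t+O(t^2)<0$ for small $t>0$. This is the Mangasarian-Fromovitz condition, which here coincides with Robinson's.

Under this condition Theorem 7.1(ii) and Remark 7.1 apply. Every vertex of $\Lambda$ is the only element of some $\Lambda(d)$, and $H_\mu$ is affine in $\mu$. So $\gamma>0$ is the stated second-order condition.

By (18), $\operatorname{rad}(J_{d,e}-w)$ is the largest norm of a minimizer. On $S(d)$ we have
$$J_{d,e}(k)=\max_{\mu\in\Lambda(d)}[H_\mu(k)-\langle\mu,e\rangle].$$
If $h$ minimizes $J_{d,e}-w$, then (23) holds, since a difference of maxima is at most the maximum of the differences. Conversely, if (23) holds, then $h$ minimizes $J_{d,e}-w$ for $e_i=\frac12D^2g_i(0)[h,h]$. The formula follows from (13). □

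**Remark 7.2** Under the hypotheses of [1, th. 6.3], the forcing function used there is at least $Qt^2/2-r\|p\|^2$ for some $r$. So those hypotheses imply (b) of Theorem 4.1. They also force $V(p)\le V(0)+O(\|p\|^2)$. For a problem (22) with $\kappa_{\rm loc}<\infty$, the local value function is $\sigma(p)+O(\|p\|^2)$, and this bound fails as soon as a nonzero multiplier exists. Corollary 7.1 covers all such problems.
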